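# Fourier Concentration for AC⁰ with a Threshold Gate: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2010 Gopalan and Servedio [GS10] proved a Fourier concentration theorem for $\mathsf{AC}^0$ circuits with an arbitrary threshold gate at the output. We give a short, self-contained proof of their theorem, with a stronger bound. For size $M$ and depth $d$, all but $\epsilon$ of the Fourier weight lies below level $2^{O(d)}(\log(M/\epsilon))^{4(d-1)}/\epsilon^2$. The proof uses no switching lemma, hypercontractivity or invariance principle.

The main step simplifies OpenAI's recent proof [OAI26] of the asymptotic Gotsman–Linial conjecture. We keep the matrix constructed there and shorten its analysis to two semidefinite inequalities, a count in each row, and one trace computation.

## 1 Introduction

Linial, Mansour and Nisan [LMN93] showed that $\mathsf{AC}^0$ circuits have almost all of their Fourier weight at polylogarithmic levels, and that this makes them learnable under the uniform distribution. Jackson, Klivans and Servedio [JKS02] asked whether learning remains possible when a threshold gate with arbitrary weights is placed on top. Gopalan and Servedio gave a positive answer. Their main theorem [GS10, Theorem 10] says that if $C$ is such a circuit, of size $M$ and depth $d$, and $\epsilon\ge 2M^{-2}$, then

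$$\sum_{|\alpha|>t}\widehat C(\alpha)^2\le 4\epsilon\qquad\text{for}\qquad t=\frac{(\log M)^{\Theta(d)}\cdot 2^{\Theta((\log M)^{2/3})}}{\epsilon^{\Theta((\log M)^{1/3})}}.\tag{1}$$

Their proof rests on two substantial results. Håstad's switching lemma [Hås86] turns the circuit into a low-degree polynomial threshold function (PTF). The theorem of [DRST14, HKM14], proved by regularity and invariance arguments, then bounds the noise sensitivity of that PTF.

Gopalan and Servedio also showed that (1) would improve considerably if degree-$k$ PTFs on $m$ variables had total influence $O(k\sqrt m)$, as conjectured by Gotsman and Linial [GL94]. Kane [Kan14] obtained the right exponent of $m$ for fixed $k$, and a 2026 preprint of OpenAI [OAI26] proves the bound $8k\sqrt m$ by linear algebra. The simplest earlier proof of (1) that we know combines [OAI26] with the switching lemma and the restriction argument of [GS10]. We simplify both the circuit part and the PTF part of that proof.

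### 1.1 Our Results

#### 1.1.1 Fourier concentration

We prove that for every $0<\epsilon<1$,

$$\sum_{|\alpha|\ge t}\widehat C(\alpha)^2\le \epsilon\qquad\text{for}\qquad t=\frac{2^{O(d)}(\log (M/\epsilon))^{4(d-1)}}{\epsilon^2}.$$

This implies (1) throughout its range of parameters, and every lemma it needs is proved below. The route through the switching lemma gives the better exponent $d$ in place of $4(d-1)$. Section 4.2 recovers that exponent too, although (1) does not require it.

#### 1.1.2 Comparison with earlier proofs

Our bound on total influence follows the plan of [OAI26]. The weighted polynomial spaces, the matrix $X$ built from them, the multiplication by parity and the statement of Lemma 3 all come from that paper. The simplifications are as follows.

1. To control the entries of $X$, [OAI26] decomposes operators into blocks between its eigenspaces and bounds a commutator using two auxiliary unitaries. It then compares the mass of $X$ at Hamming distances $0$, $1$ and at least $2$. We add up inclusions of subspaces and count within a single row. (See Lemmas 2 and 3.)

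2. For its main estimate, [OAI26] builds a coupling of two binomial variables from block norms and proves a separate inequality for one-sided couplings. We observe that the degree bound gives a semidefinite inequality, and we multiply it by a sum of squares and take the trace. This removes the blocks, the coupling and the coupling lemma. It also lowers the constant from $8$ to $\sqrt{12}$. (See Lemma 4.)

3. We use no random restrictions. Since the influence bound is polynomial in $k$, the elementary approximation of circuits by polynomials from [BRS91, Tar93, ABFR94] is enough. This removes the switching lemma, the second restriction of [GS10], and the transfer of Fourier tails from the restricted function to the original one. (See Lemma 1.)

The passage from influence to noise sensitivity is Peres's argument [Per04], as adapted to PTFs in [DRST14, HKM14]. The passage from noise sensitivity to Fourier tails is from [KOS04]. A related sum over degree cutoffs, applied to ranks, appears in Grebennikov's account [Gre26] of an influence bound for rational functions.

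## 2 Preliminaries

### 2.1 $\mathsf{TAC}^0$ and Polynomial Threshold Functions

A *degree-$k$ PTF* is a function $\operatorname{sign}(p(x))$ on $\{-1,1\}^n$, where $p$ is a real polynomial of degree at most $k$ and $\operatorname{sign}(0)=1$. After adding a small positive constant to $p$, we may assume that it has no zero on the cube.

A depth-$d$ $\mathsf{TAC}^0$ circuit has the form $\operatorname{sign}(\sum_i w_iC_i-\theta)$. Here the $w_i$ and $\theta$ are real, and the $C_i$ are unbounded fan-in AND/OR circuits of depth at most $d-1$ over the input literals. We say it has size $M$ if it has at most $M$ gates. We take $M\ge4$, and logarithms are to base 2.

### 2.2 Influence, Noise Sensitivity, and Fourier Tails

Let $f:\{-1,1\}^n\to\{-1,1\}$ have Fourier expansion $\sum_\alpha\widehat f(\alpha)\chi_\alpha$, where $\chi_\alpha(x)=\prod_{i\in\alpha}x_i$. Write $x^{\oplus i}$ for $x$ with bit $i$ flipped. For uniform $x$, the *total influence* $\mathrm{Inf}(f)$ is the expected number of $i$ with $f(x)\ne f(x^{\oplus i})$.

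Let $y$ be a copy of $x$ in which each bit is flipped independently with probability $\delta$. The *noise sensitivity* of $f$ is $\mathrm{ns}_\delta(f)=\Pr[f(x)\ne f(y)]$. Expanding $\mathbf E[f(x)f(y)]$ gives

$$\mathrm{ns}_\delta(f)=\frac12\sum_\alpha\widehat f(\alpha)^2\left(1-(1-2\delta)^{|\alpha|}\right).$$

For $|\alpha|\ge t\ge2$ we have $(1-2/t)^{|\alpha|}\le e^{-2}<1/3$, so

$$\sum_{|\alpha|\ge t}\widehat f(\alpha)^2\le 3\,\mathrm{ns}_{1/t}(f).\tag{2}$$

### 2.3 Matrices

Our matrices are real, with rows and columns indexed by $\{-1,1\}^m$. We use the inner product $\langle u,v\rangle=\sum_xu(x)v(x)$ and the normalized trace $\tau(A)=2^{-m}\operatorname{Tr}A$. For symmetric $A$ we have $\tau(A^2)=\mathbf E_x\sum_yA_{xy}^2$.

We write $A\preceq B$ if $B-A$ is positive semidefinite. If $P$ and $Q$ are the orthogonal projections onto subspaces $U$ and $V$, then $U\subseteq V$ implies $P\preceq Q$, and $U\perp V$ implies $P+Q\preceq I$. If $A,B\succeq0$, then $\tau(AB)=\tau(A^{1/2}BA^{1/2})\ge0$.

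### 2.4 Sketch of the Argument

The proof has three stages.

1. We replace each AND and OR gate by a random polynomial. This makes the circuit close to a PTF of polylogarithmic degree $k$.

2. We bound the total influence of a degree-$k$ PTF $f$ on $m$ variables. Let $h$ be $f$ times parity, so that the sensitive edges of $f$ are the edges on which $h$ is constant. We build a substitute $X$ for the adjacency matrix of the cube, and let $Y$ be the part of $X$ joining points with equal values of $h$. Many sensitive edges force $\tau(Y^2)$ to be large. On the other hand $Y\preceq kI$, and together with $\tau(X)=\tau(X^3)=0$ this forces $\tau(Y^2)$ to be small.

3. We group the variables into random buckets to turn the influence bound into a noise sensitivity bound. Then (2) applies.

## 3 From $\mathsf{TAC}^0$ to Noise Sensitivity

### 3.1 Stage 1: Approximating $\mathsf{TAC}^0$ by a low-degree PTF

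The construction in this stage is classical [BRS91, Tar93, ABFR94].

**Lemma 1** *Let $C$ be a size-$M$, depth-$d$ $\mathsf{TAC}^0$, let $0<\eta<1$, and put $L=\lceil\log(2M/\eta)\rceil$. There is a PTF $f$ of degree $(8L^2)^{d-1}$ with $\Pr_x[f(x)\ne C(x)]\le\eta$.*

**Proof:** Give the wires below the top gate values in $\{0,1\}$. A literal is then a polynomial $(1\pm x_i)/2$, and negation is $u\mapsto1-u$. By De Morgan's law it suffices to describe how to replace an OR gate.

If the gate reads more than $L$ distinct literals, discard all but $L$ of them. This matters only when the retained literals are all $0$, which has probability at most $2^{-L}$. Let $u_1,\dots,u_s$ be the distinct inputs that remain, so that $s\le M+L\le2^L$.

For each $j=1,\dots,L+1$, draw $4L$ independent sets $T\subseteq[s]$, each containing every index independently with probability $2^{-j}$. Replace the gate by

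$$Q(u)=1-\prod_T\Big(1-\sum_{i\in T}u_i\Big),$$

which has degree at most $4L(L+1)\le8L^2$ and satisfies $Q(0)=0$.

If $u\in\{0,1\}^s$ has $a\ge1$ ones, then $Q(u)=1$ whenever some $T$ contains exactly one of them. Choose $j$ with $1/4<a2^{-j}\le1/2$. Each set drawn for this $j$ succeeds with probability

$$a2^{-j}(1-2^{-j})^{a-1}\ge a2^{-j}(1-a2^{-j})\ge 3/16.$$

Thus $\Pr[Q(u)\ne1]\le(13/16)^{4L}\le2^{-L}$.

Except with probability $2M2^{-L}\le\eta$ over $x$ and the sets, every replacement is therefore correct on the true inputs of its gate. Fix sets for which this holds for at least a $1-\eta$ fraction of $x$. For these $x$, the composed polynomials compute all inputs of the top gate exactly. They have degree at most $(8L^2)^{d-1}$, and applying the top gate to them gives $f$. ■

### 3.2 Stage 2: The total influence of a PTF

Let $f=\operatorname{sign}(p)$ be a degree-$k$ PTF on $\{-1,1\}^m$, with $p$ nowhere zero, and put $h=f\chi_{[m]}$. Let $H$ and $Z_i$ be the diagonal matrices with entries $h(x)$ and $x_i$ respectively. Following [OAI26], let $P_j$ be the orthogonal projection onto

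$$U_j=\left\{\sqrt{|p|}\cdot q\ :\ \deg q\le j\right\}.$$

These spaces are nested, with $P_j=0$ for $j<0$ and $P_m=I$. Define

$$S=P_0+P_1+\dots+P_{m-1},\qquad X=2S-mI.$$

When $|p|$ is constant, $X$ is the adjacency matrix of the cube. In general it has the following three properties.

**Lemma 2** *The symmetric matrix $X$ satisfies:*

*(a) $\tau(X)=\tau(X^3)=0$ and $\tau(X^2)=m$;*

*(b) $\sum_{y:\,y_i\ne x_i}X_{xy}^2\le1$ for every $x$ and $i$;*

*(c) $X+HXH\preceq2kI$.*

**Proof:** (a) Multiplication by $\sqrt{|p|}$ is invertible, so $U_j\cap U_{j-1}^\perp$ has dimension $\binom mj$. On this space $X$ acts as the scalar $m-2j$. A uniformly random eigenvalue of $X$ is therefore distributed as a sum of $m$ independent random signs, whose first three moments are $0,m,0$.

(b) Multiplying by $x_i$ raises degree by at most one, so $Z_iU_j\subseteq U_{j+1}$ and hence $Z_iP_jZ_i\preceq P_{j+1}$. Summing over $0\le j<m$ gives $Z_iSZ_i\preceq S+I$. Thus the matrix

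$$D=S-Z_iSZ_i=\tfrac12(X-Z_iXZ_i)$$

satisfies $D\succeq-I$. Since $Z_iDZ_i=-D$, also $D\preceq I$, so every row of $D$ has Euclidean length at most 1. The entry $D_{xy}$ is $X_{xy}$ if $x_i\ne y_i$ and is $0$ otherwise.

(c) If $\deg q\le j$ and $\deg r\le m-1-k-j$, then $pqr$ has degree less than $m$, so

$$\left\langle H\sqrt{|p|}\,q,\ \sqrt{|p|}\,r\right\rangle=\sum_x\chi_{[m]}(x)\,p(x)q(x)r(x)=0.$$

Hence $HP_jH+P_{m-1-k-j}\preceq I$. Sum this over $0\le j<m$. The terms $P_{m-1-k-j}$ add up to $S$ with at most $k$ of its projections omitted, so $HSH+S-kI\preceq mI$. This is (c). ■

Now split $X=Y+W$, where

$$Y=\tfrac12(X+HXH),\qquad W=\tfrac12(X-HXH).$$

Both matrices are symmetric. The matrix $Y$ keeps the entries $X_{xy}$ with $h(x)=h(y)$, and $W$ keeps the others. Conjugation by $H$ fixes $Y$ and negates $W$, so any product of $Y$'s and $W$'s with an odd number of $W$'s has trace zero. Lemma 2(a) therefore becomes

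$$\tau(Y)=0,\qquad\tau(Y^2)+\tau(W^2)=m,\qquad\tau(Y^3)+3\tau(YW^2)=0.\tag{3}$$

We bound $\tau(Y^2)$ from below using (b), and from above using (c).

**Lemma 3** $\mathrm{Inf}(f)\le2\tau(Y^2)$.

**Proof:** Fix $x$ and let $B=\{i:f(x^{\oplus i})\ne f(x)\}$. For $i\in B$ we have $h(x^{\oplus i})=h(x)$. So any $y$ with $h(y)\ne h(x)$ differs from $x$ in a coordinate outside $B$, or in at least two coordinates of $B$.

Add the inequalities of Lemma 2(b), with coefficient $1$ for $i\notin B$ and $1/2$ for $i\in B$. Every such $y$ receives total coefficient at least 1, so

$$\sum_yW_{xy}^2\le m-|B|/2.$$

Averaging over $x$ gives $\tau(W^2)\le m-\mathrm{Inf}(f)/2$, and the lemma follows from (3). ■

**Lemma 4** $\tau(Y^2)\le k\sqrt{3m}$.

**Proof:** Put $c=\sqrt{3m}$. By Lemma 2(c), $kI-Y$ is positive semidefinite, and so is the sum of squares $(Y+cI)^2+3W^2$. When we expand the trace of their product, the linear and cubic terms vanish by (3):

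$$\begin{aligned}0&\le\tau\Big((kI-Y)\big((Y+cI)^2+3W^2\big)\Big)\\&=k\big(c^2+\tau(Y^2)+3\tau(W^2)\big)-2c\,\tau(Y^2)\\&\le2kc^2-2c\,\tau(Y^2).\end{aligned}$$

The last step uses $\tau(Y^2)+3\tau(W^2)\le3m=c^2$. Hence $\tau(Y^2)\le kc$. ■

By Lemmas 3 and 4, every degree-$k$ PTF $f$ on $m$ variables satisfies

$$\mathrm{Inf}(f)\le k\sqrt{12m}.\tag{4}$$

### 3.3 Stage 3: From total influence to noise sensitivity

This stage is the bucketing argument of [Per04, DRST14, HKM14].

**Lemma 5** *For every degree-$k$ PTF $f$ on $\{-1,1\}^n$ and every integer $m\ge2$, we have $\mathrm{ns}_{1/m}(f)\le k\sqrt{12/m}$.*

**Proof:** Choose $a\in\{-1,1\}^n$, $\pi:[n]\to[m]$, $z\in\{-1,1\}^m$ and $j\in[m]$ independently and uniformly. For each $a$ and $\pi$, the function

$$g(z)=f(a_1z_{\pi(1)},\dots,a_nz_{\pi(n)})$$

is a degree-$k$ PTF on $m$ variables. The point $x=(a_iz_{\pi(i)})_{i\le n}$ is uniform and independent of $(\pi,j)$. Flipping $z_j$ flips the bits of $x$ in $\pi^{-1}(j)$, a set that contains each index independently with probability $1/m$. Thus $\mathrm{ns}_{1/m}(f)=\mathbf E_{a,\pi}[\mathrm{Inf}(g)]/m$, and (4) gives the bound. ■

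## 4 Proof of the Fourier concentration theorem

### 4.1 The main result

**Theorem 6** *Suppose $C$ is a $\mathsf{TAC}^0$ circuit of size $M$ and depth $d$, and $0<\epsilon<1$. With $L=\lceil\log(24M/\epsilon)\rceil$, we have*

$$\sum_{|\alpha|\ge t}\widehat C(\alpha)^2\le\epsilon\qquad\textit{for}\qquad t=\left\lceil\frac{432\,(8L^2)^{2(d-1)}}{\epsilon^2}\right\rceil.$$

**Proof:** Lemma 1 with $\eta=\epsilon/12$ gives a PTF $f$ of degree $k=(8L^2)^{d-1}$. Both points in the definition of noise sensitivity are uniform, so Lemma 5 gives

$$\mathrm{ns}_{1/t}(C)\le2\eta+\mathrm{ns}_{1/t}(f)\le\frac\epsilon6+k\sqrt{12/t}\le\frac\epsilon3.$$

Now apply (2). ■

If $\epsilon\ge2M^{-2}$, then $L\le6\log M$, so $t\le(\log M)^{O(d)}/\epsilon^2$. This proves (1), without the factor $2^{\Theta((\log M)^{2/3})}$ and with the exponent of $1/\epsilon$ reduced to 2.

If every function in a class has Fourier weight at most $\epsilon/2$ above level $t$, then the low-degree algorithm [LMN93] learns the class to error $\epsilon$ from uniform examples in time $\mathrm{poly}(n^t,1/\epsilon)$. The learning result [GS10, Corollary 11] therefore follows as well.

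**Corollary 7** *Under the uniform distribution, $\mathsf{TAC}^0$ circuits of size $M$ and depth $d$ are learnable to error $\epsilon$ in time $n^{t}$, where $t=2^{O(d)}(\log(M/\epsilon))^{4(d-1)}/\epsilon^2$.*

### 4.2 A sharper exponent from the switching lemma

Nothing above depends on this subsection. Assuming the Gotsman–Linial conjecture, [GS10, Theorem 14] obtains the exponent $d$ on the logarithm. That bound is unconditional by [OAI26], and it also follows from Lemma 5 if we replace Stage 1 by a random restriction, as in [GS10].

A random restriction $\rho$ with parameter $\lambda$ leaves each variable free independently with probability $\lambda$, and fixes the others uniformly. We quote the following consequence of the switching lemma [LMN93, Lemma 2]: if $G$ is an $\mathsf{AC}^0$ circuit of size $M$ and depth $b$, and $\lambda=10^{-b}s^{1-b}$, then $\Pr_\rho[\deg G_\rho>s]\le M2^{-s}$.

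**Theorem 8** *The conclusion of Theorem 6 also holds with $t=2^{O(d)}(\log(M/\epsilon))^d/\epsilon^2$.*

**Proof:** Theorem 6 covers $d=1$. For $d\ge2$, put

$$s=\lceil\log(6M^2/\epsilon)\rceil,\qquad\lambda=10^{1-d}s^{2-d},\qquad m=\lceil432s^2/\epsilon^2\rceil,\qquad t=m/\lambda.$$

Except with probability $M^22^{-s}\le\epsilon/6$, every input of the top gate has degree at most $s$ under $\rho$, and then $C_\rho$ is a degree-$s$ PTF. Applying noise of rate $1/m$ to the free variables of $\rho$ produces noise of rate $\lambda/m=1/t$ overall. By Lemma 5,

$$\mathrm{ns}_{1/t}(C)=\mathbf E_\rho[\mathrm{ns}_{1/m}(C_\rho)]\le\frac\epsilon6+s\sqrt{12/m}\le\frac\epsilon3,$$

and (2) finishes the proof. ■
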